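# Undecidability of Resilient Supervisor Synthesis Against Actuator Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how hard it is to decide whether there is a supervisor on which no covert actuator attacker succeeds. We use the model of Lin, Thuijsman, Zhu, Ware, Su and Reniers. The supervisor is deterministic, and the attacker knows it, eavesdrops its commands, and observes only events that the supervisor observes.

For normal attackers, which observe every event they can attack, we prove that finite state supervisors always suffice. The existence problem is nevertheless $\Sigma^0_1$-complete if the supervisor must be nonblocking, or if the attackers pursue the strong goal of keeping damage reachable at all times. Both lower bounds hold for a fully observing supervisor and one attackable event. The second holds even when the closed-loop language is prescribed.

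For arbitrary attackers, the synthesis problem originally posed for this model is $\Sigma^1_1$-complete, and its version for the strong goal is $\Sigma^1_2$-complete. In particular, some finite plants have resilient supervisors but no computable one.

## 1 Introduction

An actuator attacker alters the commands that a supervisor sends to a plant [8]. Lin, Thuijsman, Zhu, Ware, Su and Reniers [1] studied attackers that also learn from these commands and that must not be detected before they cause damage. They synthesized the supremal successful attacker under normality assumptions. They left open the synthesis of supervisors on which no attacker succeeds (their Problem 2), and they proposed studying stronger attack goals and removing normality.

The attacker's side is now well understood. Lin, Zhu and Su [2] synthesize attackers without normality, both for the original *weak* goal, where damage is reachable, and for a *strong* goal, where damage always remains reachable.

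Less is known on the supervisor's side. The methods of [3, 4] search among supervisors of bounded size. Tai, Lin and Su [5, 6] decide whether a given supervisor has a resilient replacement with the same closed-loop language, for the weak goal and with a different definition of covertness. Su [7] proves decidability for nonblocking supervisors against smart sensor attacks. These results suggest that a complete synthesis algorithm might exist for the model of [1]. We show that none does. Our contributions are the following.

1. For normal attackers, we prove that a finite state resilient supervisor exists whenever any resilient supervisor does. This holds for both goals, with range and nonblocking requirements.
2. For normal attackers, we prove undecidability for nonblocking supervisors under the weak goal, and undecidability under the strong goal. The latter persists when the closed-loop language is fixed, so that the supervisor only decides which physically impossible events to include in its commands. It was remarked in [1] that such decisions can affect attackability. We show that they can simulate any computation.
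3. For arbitrary attackers, we prove that Problem 2 of [1] is $\Sigma^1_1$-complete and that its version for the strong goal is $\Sigma^1_2$-complete.

Undecidability is known for decentralized supervisors [9] and for knowledge-based specifications with several agents [10]. Our second contribution needs only one supervisor, which observes everything.

Several ideas come from earlier work. Chatterjee and Doyen [11] showed that the number of indistinguishable histories matters to a deterministic player facing a less informed opponent. The argument that a lossy simulation must eventually become exact is used in [12, 13], and the use of recurrence to obtain high undecidability follows [14].

Sections 2 and 3 give the background, the model and the main theorem. Section 4 treats normal attackers, Section 5 treats arbitrary attackers, and Section 6 concludes.

## 2 Preliminaries

A plant is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0,Q_m)$ with a partial transition function and closed behavior $L(G)$. The controllable and observable events form the sets $\Sigma_c$ and $\Sigma_o$, and $P_o$ is the projection onto $\Sigma_o^*$. The set of commands is $\Gamma=\{\gamma\subseteq\Sigma\mid \Sigma-\Sigma_c\subseteq\gamma\}$.

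A supervisor is a map $V:\Sigma_o^*\to\Gamma$. It is *finite state* if a finite Moore automaton computes it. The language $L(V/G)$ is the least one that contains $\epsilon$ and contains $s\sigma$ whenever $s\in L(V/G)$, $s\sigma\in L(G)$ and $\sigma\in V(P_o(s))$. We call $V$ *nonblocking* if every string of $L(V/G)$ extends within $L(V/G)$ to a string reaching $Q_m$.

We write $\Sigma^0_1$ for the recursively enumerable sets, and $\Sigma^1_1,\Sigma^1_2$ for the first two existential levels of the analytical hierarchy. An infinite binary sequence is *recurrent* if it contains infinitely many 1s. We use three classical facts.

- **(F1)** In a finite product of well-ordered sets, ordered componentwise, every subset $X$ has a finite subset $B$ such that each element of $X$ lies above an element of $B$ (Dickson's lemma).
- **(F2)** Halting of deterministic two-counter machines, started with zero counters, is $\Sigma^0_1$-complete [15].
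- **(F3)** Let $M$ range over deterministic Turing machines whose one-way infinite tape initially holds two infinite binary sequences $\beta,\alpha$ in parallel. For machines that ignore $\alpha$, it is $\Sigma^1_1$-complete whether $M$ runs forever on some recurrent $\beta$. It is $\Sigma^1_2$-complete whether there is a $\beta$ such that $M$ halts on $(\beta,\alpha)$ for every recurrent $\alpha$.

Fact (F3) is Kleene's normal form [16], with a function $f$ written as $0^{f(0)}10^{f(1)}1\cdots$. In its second part, the condition that $\beta$ codes a function is absorbed into the universal quantifier.

## 3 System Setup

### 3.1 Basic Ideas

Suppose that an attack would cause damage after a string $s$. The attacker must refrain if there is a string $s'$, indistinguishable from $s$, after which the same attack would be detected without causing damage. Thus $s'$ protects $s$.

Since the commands are eavesdropped, this protection lasts only while both strings receive the same commands. If two strings in need of protection must receive different commands, then each needs its own protector. Protecting strings are therefore a resource, which the supervisor has to divide.

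For normal attackers, this resource is described by finitely many counters. That explains both the finite state property and the undecidability in Section 4. An attacker that controls unobservable events can also select which protecting strings exist. In Section 5, this lets it test individual decisions of the supervisor against each other.

### 3.2 Formal Setup

#### 3.2.1 Actuator Attacker

We follow [1]. An attack constraint consists of the attackable events $\Sigma_{c,A}\subseteq\Sigma_c$ and the events $\Sigma_{o,A}\subseteq\Sigma_o$ observed by the attacker, with projection $P_{o,A}$. It is *normal* if $\Sigma_{c,A}\subseteq\Sigma_{o,A}$.

Let $W_V=P_o(L(V/G))$. The *view* of $w=\sigma_1\cdots\sigma_n\in W_V$ is

$$\mathrm{view}(w)=(P_{o,A}(\sigma_1),V(\sigma_1))\cdots(P_{o,A}(\sigma_n),V(\sigma_1\cdots\sigma_n)).$$

The view of a string $s$ is that of $P_o(s)$. An attacker $A$ maps views to subsets of $\Sigma_{c,A}$, and the plant receives the command

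$$V_A(w)=(V(w)-\Sigma_{c,A})\cup A(\mathrm{view}(w)).$$

#### 3.2.2 Attacked Closed-loop System and Attack Goals

A string $s$ is *detected* if $P_o(s)\notin W_V$. Detection stops the plant. Thus $L(V_A/G)$ is the least language that contains $\epsilon$ and contains $s\sigma$ whenever $s\in L(V_A/G)$ is undetected, $s\sigma\in L(G)$ and $\sigma\in V_A(P_o(s))$.

Let $L_{dmg}\subseteq L(G)$ be a regular set of damaging strings. The attacker is *covert* if every detected string of $L(V_A/G)$ has a damaging prefix. A covert attacker is

1. a *weak attacker* if $L(V_A/G)\cap L_{dmg}\neq\varnothing$;
2. a *strong attacker* if every string of $L(V_A/G)$ extends within $L(V_A/G)$ to a string with a damaging prefix.

Weak attackers are the successful attackers of [1]. Strong attackers are the damage-nonblocking attackers of [2], with damage taken to be permanent.

#### 3.2.3 Synthesis Problem

An instance consists of $G$, the control and attack constraints, $L_{dmg}$, and nonempty prefix-closed regular languages $K\subseteq E\subseteq L(G)-L_{dmg}$. A *solution* for the weak (strong) goal is a nonblocking supervisor $V$ with $K\subseteq L(V/G)\subseteq E$ that admits no weak (strong) attacker.

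When $Q_m=Q$, the nonblocking requirement is vacuous. Problem 2 of [1] is the case of the weak goal with $Q_m=Q$ and $K=\{\epsilon\}$. The lower bound $K$ was added in [3]. The case $K=E$ is supervisor obfuscation [4].

**Theorem 1.** *The existence of a solution has the following complexity.*

| Attack constraint | Weak goal, $Q_m=Q$ | Weak goal, any $Q_m$ | Strong goal, $Q_m=Q$ or any $Q_m$ |
|---|---|---|---|
| normal | decidable | $\Sigma^0_1$-complete | $\Sigma^0_1$-complete |
| arbitrary | $\Sigma^1_1$-complete | $\Sigma^1_1$-complete | $\Sigma^1_2$-complete |

*All lower bounds hold with $K=\{\epsilon\}$. Those in the first row hold with $\Sigma_o=\Sigma$ and $|\Sigma_{c,A}|=1$. The one for normal attackers and the strong goal also holds with $K=E$.*

The first row follows from Corollary 1 and Theorem 3, and the second from Theorems 4 and 5.

## 4 Supervisor Synthesis Against Normal Attackers

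Throughout this section, $\Sigma_{c,A}\subseteq\Sigma_{o,A}$. The supervisor need not be normal.

### 4.1 Characterization of Attackability

Fix $V$ with $L(V/G)\subseteq E$. Let $\hat G$ be the product of $G$ with complete deterministic automata for $K$, $E$ and $L_{dmg}$. For $w\in W_V$, let $\mathrm{est}(w)$ be the set of states of $\hat G$ reached by the strings of $L(V/G)$ with projection $w$.

A *class* is the set of all members of $W_V$ with a given view. Its members have the same command and the same length, called its *depth*, so it is finite. The *root* is the class $\{\epsilon\}$. For $a\in\Sigma_{o,A}\cup\{\epsilon\}$, an *$a$-child* of a class $C$ is a class whose view extends that of $C$ by one pair $(a,\gamma)$.

A *point* of $C$ is a pair $(w,p)$ with $w\in C$ and $p\in\mathrm{est}(w)$. Each event $\sigma\in V(w)$ defined at $p$ gives an edge from $(w,p)$ to a point. If $\sigma\in\Sigma_o$, the edge is *observable* and its *letter* is $P_{o,A}(\sigma)$.

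**Definition 1.** A point of $C$ is *vulnerable* if some $\sigma\in\Sigma_{c,A}$ causes damage at this point, and causes damage at every point of $C$ where the plant defines $\sigma$.

**Definition 2.** Let $\mathcal U$ be a set of classes. A letter $a$ is *$\mathcal U$-usable* at $C$ if all $a$-children of $C$ lie in $\mathcal U$. A path is $\mathcal U$-usable if the letter of each observable edge is $\mathcal U$-usable at the class that the edge leaves. The set $\mathcal U$ is *viable* if, for every $C\in\mathcal U$,

1. every letter outside $\Sigma_{c,A}$ is $\mathcal U$-usable at $C$, and
2. every point of $C$ has a $\mathcal U$-usable path to a vulnerable point.

For normal supervisors, the first part of the next lemma is contained in Theorem 1 of [1].

**Lemma 1.** *$V$ admits a weak attacker iff some point is vulnerable. It admits a strong attacker iff the root belongs to a viable set.*

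*Proof.* Attackable events are observable to the supervisor, so an event fired against the command is detected at once. Hence $L(V_A/G)$ consists of the strings of $L(V/G)$ that $A$ does not block, and their extensions in $L(G)$ by one event that $A$ adds to the command.

Attackable events also appear in the view. Whether $A$ blocks a string therefore depends only on its class. Call a class *reached* if its strings are not blocked. No string of $L(V/G)$ has a damaging prefix. Thus $A$ is covert iff, in every reached class, every added event causes damage wherever it is defined.

It follows that a covert attacker causes damage only from vulnerable points. Conversely, the attacker that blocks nothing, and adds every attackable event that causes damage wherever it is defined in the current class, is covert. It can cause damage from every vulnerable point. This proves the first statement.

Suppose that $A$ is strong. If a letter is unattackable, or is enabled by $A$ at a reached class, then all children with this letter are reached. Hence the reached classes form a viable set.

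Conversely, let $\mathcal U$ be viable and contain the root. Let $A$ add the same events as above, and retain precisely those attackable events of the command that are $\mathcal U$-usable. Then $A$ is covert, reaches only classes of $\mathcal U$, and permits all $\mathcal U$-usable paths from reached classes. So $A$ is strong. ∎

### 4.2 Existence of Finite State Solutions

We shall fold the tree of classes onto a finite part. To preserve resilience for the strong goal, we first express it by local conditions.

**Lemma 2.** *$V$ admits no strong attacker iff one can give each class a rank, which is an ordinal or $\infty$, and flag some points, so that the root has rank less than $\infty$ and the following hold.*

- **(R1)** *A class of rank less than $\infty$ has a flagged point, or has an $a$-child of smaller rank for some $a\notin\Sigma_{c,A}$.*
- **(R2)** *No flagged point is vulnerable. An edge from a flagged point of $C$ either ends at a flagged point of a class whose rank is at most that of $C$, or is observable with a letter $a$ such that $C$ has an $a$-child of smaller rank.*

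*Proof.* Let $\mathcal U_0$ contain all classes. Obtain $\mathcal U_{\xi+1}$ from $\mathcal U_\xi$ by removing the classes that violate a condition of Definition 2 with respect to $\mathcal U_\xi$. Take intersections at limit ordinals. By monotonicity, this sequence stabilizes at the greatest viable set.

Give rank $\xi$ to the classes in $\mathcal U_\xi-\mathcal U_{\xi+1}$, and rank $\infty$ to those never removed. In a class of rank $\xi<\infty$, flag the points that have no $\mathcal U_\xi$-usable path to a vulnerable point. Then (R1) holds by construction, and no flagged point is vulnerable.

Consider an edge from a flagged point in a class of rank $\xi$. If it is not $\mathcal U_\xi$-usable, the second alternative of (R2) holds. Otherwise its endpoint lies in a class of $\mathcal U_\xi$ and has no $\mathcal U_\xi$-usable path to a vulnerable point. That class then has rank $\xi$, and the endpoint is flagged. If there is no strong attacker, Lemma 1 shows that the root has rank less than $\infty$.

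For the converse, suppose that ranks and flags are given and that a viable set $\mathcal U$ contains the root. Choose $C\in\mathcal U$ of least rank. By (R1), it has a flagged point. By (R2) and the minimality of the rank, every $\mathcal U$-usable path from this point stays among flagged points. No such path reaches a vulnerable point, which contradicts viability. ∎

**Theorem 2.** *For a normal attack constraint and either goal, every instance that has a solution has a finite state solution.*

*Proof.* Let $V$ be a solution. For the strong goal, take ranks and flags from Lemma 2. For the weak goal, give all classes rank $\infty$ and flag nothing. The *label* of $w\in W_V$ consists of $V(w)$, $\mathrm{est}(w)$, and the flagged subset of $\mathrm{est}(w)$. There are finitely many labels.

Say that $C$ *dominates* $C'$ if there is a label-preserving surjection $C\to C'$ and the rank of $C'$ is at most that of $C$. Such a surjection exists iff the same labels occur in both classes and each occurs at least as often in $C$. Apply (F1) to the label counts and the rank, separately for each set of occurring labels. This gives a finite set $\mathcal B$ of classes such that every class dominates a member of $\mathcal B$.

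Choose $D$ larger than the depths of the classes in $\mathcal B$. Choose it also so large that every point of these classes has a path to a marked state within depth less than $D$. For each class $C$ of depth $D$, fix a surjection $\varphi_C$ witnessing that $C$ dominates a member of $\mathcal B$.

Define a Moore automaton with states $\{w\in W_V\mid |w|<D\}$, initial state $\epsilon$ and output $V(w)$. Suppose that $w\sigma\in W_V$. On $\sigma$, the automaton moves from $w$ to $w\sigma$ if $|w\sigma|<D$. Otherwise it *jumps* to $\varphi_C(w\sigma)$, where $C$ is the class of $w\sigma$. Its other transitions are arbitrary. Let $V'$ be the resulting supervisor, and let $\mu(w')$ be its state after $w'\in W_{V'}$.

The following statements hold by induction on depth.

1. The command and estimate of $w'$ under $V'$ are those of $\mu(w')$ under $V$.
2. The map $\mu$ sends each class $C'$ of $V'$ onto a class of $V$.
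3. The children of $C'$ correspond, with the same pairs $(a,\gamma)$, to those of $\mu(C')$. The image of a child is the corresponding child of $\mu(C')$, or its chosen member of $\mathcal B$ if its depth is $D$.

For (1), the next estimate is determined by the current estimate and command, the observed event and the next command. Jumps preserve estimates and commands. For (2) and (3), the map $w'\sigma\mapsto\mu(w')\sigma$ sends the $(a,\gamma)$-child of $C'$ onto that of $\mu(C')$, and every $\varphi_C$ is onto.

The inclusions $K\subseteq L(V/G)\subseteq E$ are conditions on individual estimates and their commands. By (1), they hold for $V'$.

To check that $V'$ is nonblocking, start at a point $(w',p)$. Follow a path that leads from $(\mu(w'),p)$ to a marked state under $V$. Either it finishes without a jump, or a jump leads into a class of $\mathcal B$. In the second case, the choice of $D$ provides a path to a marked state without another jump.

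By (1) and (2), $(w',p)$ is vulnerable iff $(\mu(w'),p)$ is. This settles the weak goal. For the strong goal, pull the ranks and flags back along $\mu$. Jumps preserve flags and do not increase ranks. By (3), conditions (R1) and (R2) still hold, and Lemma 2 applies. ∎

**Corollary 1.** *For normal attack constraints, the existence of a solution is in $\Sigma^0_1$ for both goals. For the weak goal with $Q_m=Q$, it is decidable.*

*Proof.* For a finite state supervisor, replace each class by the set of pairs of a supervisor state and a state of $\hat G$ that occur in it. This set determines the children, the vulnerable points, and membership in the greatest viable set. There are finitely many such sets. So we can decide whether a finite state supervisor is a solution, and Theorem 2 gives membership in $\Sigma^0_1$.

For the weak goal with $Q_m=Q$, a supervisor fails iff it violates an inclusion or has a vulnerable point. Either failure is witnessed by finitely many values of $V$. By König's lemma, there is no solution iff, for some $n$, every assignment of commands to observations of length at most $n$ exhibits a failure. Hence nonexistence is recursively enumerable too. ∎

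### 4.3 Undecidability

We represent each counter by the ratio of two numbers of indistinguishable strings. Any incorrect simulation step will decrease the product of all these numbers along some branch.

#### 4.3.1 Counter Programs

A *program* has a finite set $\mathit{Loc}$ of locations and a finite set $T$ of transitions $\tau=(q,I,v,q')$, where $I\subseteq\{1,2,3,4\}$ and $v\in\{-1,0,1\}^4$. For $c\in\mathbb R^4$, the transition $\tau$ leads from $(q,c)$ to $(q',c+v)$ provided that $c_i=0$ for all $i\in I$. A *cycle* is a nonempty run that returns to its first configuration.

**Lemma 3.** *From a two-counter machine, one can compute a program with a location $q_*$ such that there is a cycle through $(q_*,0)$ if the machine halts, and no cycle at all otherwise.*

*Proof.* Counters 1 and 2 simulate the machine. Increments and successful zero tests are simulated directly. The decrementing branch for counter $i$ consists of these steps:

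1. Subtract 1 from $c_i$.
2. Repeat any number of times: subtract 1 from $c_i$ and add 1 to $c_3$. Then test $c_i=0$.
3. Repeat any number of times: add 1 to $c_i$ and subtract 1 from $c_3$. Then test $c_3=0$.

If initially $c_3=0$ and $c_i\in\mathbb N$, this block can be completed iff $c_i\geq1$. Its effect on the first three counters is then to decrement $c_i$.

At the halting location, add for each counter a loop subtracting 1 from it. Add also a transition that tests all four counters and leads, without changing them, to a new location $q_*$. Connect $q_*$ to the initial location. Finally, let every transition whose source is not the halting location add 1 to $c_4$.

A halting computation gives a cycle through $(q_*,0)$. Conversely, a cycle cannot avoid the halting location, since $c_4$ would increase. It cannot stay there, since the sum of the counters would decrease. So it passes through $(q_*,0)$, and from there it simulates the machine faithfully until the machine halts. ∎

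#### 4.3.2 Construction of the Plant

All events are observable to the supervisor. A *hidden* transition has its own uncontrollable event, which the attacker does not observe. There are controllable events $\ell_\lambda$ for $\lambda\in T\cup\{0,1\}$, also unobserved by the attacker. The only attackable event is $d$, and $d\in\Sigma_{o,A}$.

An event is *forbidden* at a state if it leads from there to a dead state $\bot$. Let $E$ consist of the strings that avoid $\bot$. Certain states are *targets* and others are *decoys*. The event $d$ is forbidden at both kinds and undefined elsewhere. The damaging strings are those that fire $d$ at a target.

Let $J=\{1,2,3,4\}\times\{+1,-1\}$. A *group* is either the set $\mathit{Loc}$ or a singleton $\{j\}$ with $j\in J$. For each group $g$ and each $e\in\{+1,-1\}^4$, there is an uncontrollable event $(g,e)$ observed by the attacker.

The initial state $\iota$ has two hidden loops. An event $\mathit{go}$, observed by the attacker, leads from $\iota$ to a state that has one hidden transition to each of $q_*$, the elements of $J$, and a state $\pi_0$.

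From then on, the plant works in rounds of five steps. A round begins at $\pi_0$ or at some $\theta\in\mathit{Loc}\cup J$. The states written with $\pi$ are called *probes*.

1. The event $(g,e)$ leads from $\pi_0$ to $\pi_1$, and from $\theta$ to $(\theta,g,e)$. The only target is $\pi_1$. The decoys are the states $(\theta,g,e)$ with $\theta\in g$.

2. Hidden transitions lead from $\pi_1$ to $\pi_2$, and from $(\theta,g,e)$ to $[\theta,e,\tau]$ for each $\tau\in T$. If $\theta$ is a location, we require it to be the source of $\tau$.

3. A hidden transition leads from $\pi_2$ to $\pi_3$. The event $\ell_\tau$ leads from $[\theta,e,\tau]$ to $[\theta,e,\tau]'$. Every other $\ell_\lambda$ is forbidden at $[\theta,e,\tau]$.

4. All transitions of this step are hidden. From $\pi_3$ there is one to each of $\pi^0,\pi^1$. For $\tau=(q,I,v,q')$, there is one from $[q,e,\tau]'$ to each of $[q',0],[q',1]$. For each $j=(i,s)\in J$, there are $2^{1+sv_i}$ parallel transitions from $[j^*,e,\tau]'$ to a state $\hat j$. Here $j^*=(i,e_i)$ if $i\in I$, and $j^*=j$ otherwise.

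5. Hidden transitions lead from $\pi^b$ to $\pi_0$ and from $\hat j$ to $j$. The event $\ell_b$ leads from $[q',b]$ to $q'$. Every other $\ell_\lambda$ is forbidden at $[q',b]$, and $\ell_{1-b}$ is forbidden at $\pi^b$.

We use two versions of this plant.

- In $G_{nb}$, the event $\mathit{go}$ is controllable, and every state except $\iota$ is marked.
- In $G_{st}$, the event $\mathit{go}$ is uncontrollable, and every state is marked. In addition, each non-probe state at the beginning of steps 2–5 has a hidden transition to a probe state at the end of that step. Thus every state other than $\bot$ has an uncontrollable path to $\pi_0$.

#### 4.3.3 Proof of Correctness

Since $\Sigma_o=\Sigma$, points can be identified with strings. A string is vulnerable iff it ends at $\pi_1$ and its class contains no string ending at a decoy. Call a string of $L(V/G)$ *sheltered* if none of its extensions in $L(V/G)$ is vulnerable. All members of a class are at the same step of the same round.

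**Lemma 4.** *In either plant, suppose that $L(V/G)\subseteq E$ and that some sheltered string ends at $\pi_0$. Then the program has a cycle.*

*Proof.* Let $u$ be such a string. For $j\in J$, let $x_j$ count the strings in its class that end at $j$. Each extension $u(g,e)$ must share its class with a decoy. Therefore $x_j\geq1$ for every $j$, and the class of $u$ contains a string at some location $q$.

This location is unique. Initially it is $q_*$. In any later round, the location strings of one class have passed step 3 under the same command, and the forbidden events force them to have used the same $\tau$.

Choose $e$ so that $x_{(i,e_i)}=\min(x_{(i,+1)},x_{(i,-1)})$ for each $i$, and choose any $g$. Extend $u$ by $(g,e)$ and complete the round through $\pi^b$. Call the result $u^b$, for $b=0,1$, and let $x^b$ be its vector of counts. Both strings are sheltered. So their counts are positive, and their classes contain location strings.

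Those location strings must have passed steps 3 and 5. Hence the command at $\pi_2$ enables exactly one $\ell_\lambda$, namely $\ell_\tau$ for some $\tau=(q,I,v,q')$. The command at $\pi^b$ must enable $\ell_b$, because it disables $\ell_{1-b}$. Thus the commands at $\pi^0$ and $\pi^1$ differ, and no string at $\hat j$ can accompany both. The location in both new classes is $q'$.

Put $y_j=x_{j^*}$, with $j^*$ as in step 4. By the choice of $e$, we have $y_j\leq x_j$. Counting the strings at $\hat j$ gives

$$x^0_j+x^1_j\leq 2^{1+sv_i}\,y_j\qquad\text{for } j=(i,s).$$

Write $\Pi(x)=\prod_{j\in J}x_j$. The factors $2^{sv_i}$ cancel in pairs. So the inequality of arithmetic and geometric means yields

$$\Pi(x^0)\,\Pi(x^1)\leq\prod_{j\in J}\left(\frac{x^0_j+x^1_j}{2}\right)^2\leq\Pi(y)^2\leq\Pi(x)^2.\tag{1}$$

Choose $b$ to minimize $\Pi(x^b)$. Then $\Pi(x^b)\leq\Pi(x)$. If equality holds, all inequalities in (1) are equalities. In that case $y=x$, and

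$$x^b_{(i,s)}=2^{sv_i}x_{(i,s)}\quad\text{for all }(i,s)\in J.$$

Define $c(x)_i=\frac12\log_2\bigl(x_{(i,+1)}/x_{(i,-1)}\bigr)$. The equation $y=x$ says that $c(x)_i=0$ for $i\in I$. The displayed equation says that $c(x^b)=c(x)+v$. Thus equality implies that $(q,c(x))\to(q',c(x^b))$ is a step of the program.

Repeat the construction with $u^b$ in place of $u$. The products form a nonincreasing sequence of positive integers, which is eventually constant. From then on, we obtain a run of the program. Only finitely many positive integer vectors have a given product, so this run contains a cycle. ∎

**Lemma 5.** *Suppose that the program has a cycle through $(q_*,0)$. Then $G_{nb}$ has a solution for the weak goal with $K=\{\epsilon\}$, and $G_{st}$ has a solution for the strong goal with $K=E$.*

*Proof.* Let $(q^r,c^r)_{r\geq0}$ repeat the cycle forever, starting at $(q_*,0)$. Choose $n_0\geq|c^r_i|$ for all $r$ and $i$.

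By default, $V$ enables only $\ell_\tau$ at $[\theta,e,\tau]$, only $\ell_b$ at $[q,b]$, and no controllable event elsewhere. In $G_{nb}$, it also enables $\mathit{go}$ at $\iota$ once at least $n_0$ loops have occurred.

Fix a number $n\geq n_0$ of initial loops. Call a class at the start of round $r$ *correct* if it contains a string at $q^r$ and, for each $(i,s)\in J$, exactly $2^{n+sc_i^r}$ strings at $(i,s)$. The $2^n$ loop sequences have the same view, so the class at the start of round 0 is correct.

In a round starting from a correct class, let $\tau$ be the next transition of the run. We change the default commands as follows, separately for each event $(g,e)$.

- Strings at $\pi_2$ enable $\ell_\tau$.
- Strings at $\pi^b$ enable $\ell_b$.
- Among the strings that passed through $\ell_\tau$ and are now at $\hat j$, half enable $\ell_0$ and half enable $\ell_1$.

The tests of $\tau$ are satisfied, so for every $e$ there are exactly $2\cdot2^{n+sc_i^{r+1}}$ strings to divide at $\hat j$, where $j=(i,s)$. Hence the division is possible, and both classes reached by the probes are correct. Each of these changes enables an event that is undefined at the state concerned. They therefore do not affect $L(V/G)$.

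After any event $(g,e)$, a correct class yields a class containing a decoy. Thus every string consisting of at least $n_0$ loops, $\mathit{go}$, and the transition to $\pi_0$ is sheltered.

In $G_{nb}$, every string reaching a target extends one of these strings. So there is no weak attacker. The supervisor is nonblocking because the initial loops are uncontrollable and $\mathit{go}$ is eventually enabled.

In $G_{st}$, the supervisor permits every transition that is not forbidden, so $L(V/G)=E$. A sheltered string exists, and no attacker can block it, since it contains no attackable event. Hence there is no strong attacker. ∎

**Theorem 3.** *For normal attack constraints with $\Sigma_o=\Sigma$ and $|\Sigma_{c,A}|=1$, the existence of a solution is $\Sigma^0_1$-hard in each of the following cases:*

1. *the weak goal, with $K=\{\epsilon\}$ and arbitrary $Q_m$;*
2. *the strong goal, with $Q_m=Q$ and $K=\{\epsilon\}$;*
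3. *the strong goal, with $Q_m=Q$ and $K=E$.*

*Proof.* Apply the construction to the program of Lemma 3, using $G_{nb}$ in case 1 and $G_{st}$ otherwise. If the machine halts, Lemma 5 gives a solution.

Conversely, a nonblocking supervisor for $G_{nb}$ must permit $\mathit{go}$, and hence a string reaching $\pi_0$. If there is no weak attacker, this string is sheltered.

A supervisor for $G_{st}$ with no strong attacker has a sheltered string, since otherwise the set of all classes would be viable. This string has an uncontrollable extension to $\pi_0$, which is also sheltered.

In both cases, Lemma 4 gives a cycle, so the machine halts. The result follows from (F2). ∎

## 5 Supervisor Synthesis Against Arbitrary Attackers

We now allow attackable events that are unobservable to the supervisor, as the formulation of Problem 2 in [1] does. In all constructions of this section, $K=\{\epsilon\}$ and $Q_m=Q$.

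### 5.1 Clause Systems

Fix a finite alphabet $\Delta\supseteq\{0,1\}$, a blank symbol $\square\notin\Delta$, and a number $k$ of *tracks*. For $n\geq1$, consider Boolean variables $X_j(w)$, where $1\leq j\leq k$ and $w\in\Delta^n$.

For $b\in\{0,1\}$, a *$b$-clause* is a tuple $(w_1,\ldots,w_k)$ with $w_j\in\Delta^n\cup\{\square^n\}$. It is satisfied if $X_j(w_j)=b$ for some non-blank $w_j$.

A *clause system* $\Phi$ assigns a set $\Phi(u)$ of 0-clauses and 1-clauses to each $u\in\{0,1\}^n$. It is given by two finite automata, one for each $b$, that read $u,w_1,\ldots,w_k$ letter by letter in parallel.

We may assume that the machines in (F3) halt only on the first tape cell and then repeat their final configuration.

**Lemma 6.** *From such a machine $M$, one can compute a clause system $\Phi_M$ with the following properties. Every $\Phi_M(u)$ is satisfiable. For $u,v\in\{0,1\}^n$, every satisfying assignment has $X_1(v)=1$ iff $M$ halts in fewer than $n$ steps on a tape beginning with $(u,v)$.*

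*Proof.* We use the computation tableau of the Cook–Levin theorem [17], once for each $v$. For $0\leq i,h<n$ and each tableau symbol $z$, take a variable stating that cell $h$ holds $z$ at time $i$ in the computation on $(u,v)$. Name it by a word of length $n$ that carries $v$, the constant symbol $z$, and markers at positions $i$ and $h$. Use letters outside $\{0,1\}$ for these names. The word $v$ itself names one further variable.

The clauses state that each cell holds exactly one symbol, that the first row is the input, and that consecutive rows obey the local rule of $M$. They also state that the variable $v$ is true iff the first cell of the last row shows the halting state. These clauses are satisfiable and force the required values.

Each clause has at most $m$ literals, for a constant $m$ depending on $M$. The names in a clause carry the same $v$, and their markers are at equal, adjacent or boundary positions. So a finite automaton reading these names together with $u$ recognizes the clauses.

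Now use $k=2m$ tracks. For all $j\leq m<j'$ and all $w\in\Delta^n$, include the tuple with $w$ on tracks $j,j'$ and blanks elsewhere, both as a 0-clause and as a 1-clause. These clauses say that the first $m$ tracks hold one assignment and the others hold its negation. Represent each tableau clause by a 1-clause, placing its $j$-th literal on track $j$ if it is positive and on track $m+j$ if it is negative. ∎

### 5.2 Enforcement of a Clause System

We construct a plant $G_\Phi$ on which a violated clause permits a weak attack. Targets, decoys, forbidden events, $d$, $E$ and $L_{dmg}$ have the same meaning as in Section 4.3.2. The other events are as follows.

| Events | Observed by | Control |
|---|---|---|
| $a_x$ for $x\in\Delta$ | neither | attackable |
| $\ell_0,\ell_1$ | neither | controllable, not attackable |
| $\square$ | neither | uncontrollable |
| $h_0,\ldots,h_k,\ t,\ t_0,\ t_1$, and $\bar x$ for $x\in\Delta$ | supervisor only | uncontrollable |
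| $\mathit{next},\mathit{ask},\mathit{check}$ | both | uncontrollable |

The first event $h_j$ selects *thread* $j$, where $0\leq j\leq k$. Each thread performs rounds that begin with $\mathit{next}$ and contain $k$ *slots*. Each slot contains exactly one observable event, which ends it. After any completed round, the thread may begin a final test with $\mathit{ask}$.

**Thread 0.** The event $\mathit{next}$ leads to a target. From there, either $\ell_0$ or $\ell_1$ leads to a decoy, from which the slots begin. Each slot consists of $\square$ or some $a_x$, followed by $t$.

Over $n$ rounds, the events $\ell_b$ spell a word $u$, and the $j$-th slots spell a word $w_j$. The thread runs the automata of $\Phi$ on these words.

After $\mathit{ask}$, both $t_0$ and $t_1$ are possible. After $t_0$, the event $\ell_1$ is forbidden. The state after $t_1$ is a target, and $\ell_1$ leads from it to a decoy. From the state after $t_b$, the event $\mathit{check}$ leads to a target if $(w_1,\ldots,w_k)$ is a $b$-clause of $\Phi(u)$, and to a state without transitions otherwise.

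**Thread $j\geq1$.** Slot $j$ consists of $a_x\bar x$ or $\square\bar x$, for any $x\in\Delta$. Every other slot consists of $t$. The events $\bar x$ spell a word $w$. A run is *live* if it has never used $\square$.

The final test is $\mathit{ask}\,t\,\mathit{check}$. It ends at a decoy if the run is live, and at a state without transitions otherwise.

Every supervisor defines an assignment for each $n$. Put $X_j(w)=1$ iff it enables $\ell_1$ after observing thread $j$ spell $w$ and then perform $\mathit{ask}\,t$.

Conversely, suppose that an infinite binary sequence $\beta$ and an assignment for each $n$ are given. Their *standard supervisor* enables

- $\ell_{\beta_r}$ immediately after the $r$-th $\mathit{next}$, in every thread;
- $\ell_1$ after $t_1$;
- $\ell_1$ after $\mathit{ask}\,t$ in thread $j$ spelling $w$, if $X_j(w)=1$.

It enables no other controllable event. Under this supervisor, all threads have the same view up to and including $\mathit{ask}$. We write $\beta|n$ for the prefix of $\beta$ of length $n$.

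**Lemma 7.** *The following statements hold for $G_\Phi$, even if its alphabet contains further events that label no transitions.*

1. *Suppose that $L(V/G_\Phi)\subseteq E$ and that $V$ admits no weak attacker. Then $V$ enables $\ell_0$ or $\ell_1$ after each $\mathit{next}$ of thread 0. For every sequence $\beta$ of bits enabled there, its assignments satisfy $\Phi(\beta|n)$ for all $n$.*
2. *If the given assignments satisfy $\Phi(\beta|n)$ for all $n$, the standard supervisor respects $E$ and admits no weak attacker.*

*Proof.* For a supervisor respecting $E$, firing $d$ is always detected. No attacked string without $d$ is detected, since replacing each $a_x$ by $\square$ gives a string of $L(V/G_\Phi)$ with the same observation.

(1) Consider a first round in which thread 0 has neither $\ell_0$ nor $\ell_1$ enabled. At that view, a target is reachable without attackable events, and no decoy is reachable. Enabling $d$ there is a weak attack, so there is no such round. The same argument shows that $\ell_1$ is enabled after $t_1$. It is disabled after $t_0$ because of $E$.

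Suppose that a $b$-clause $(w_1,\ldots,w_k)$ of $\Phi(\beta|n)$ is violated. The view reveals the current round and slot. Let the attacker enable $a_x$ in slot $j$ of round $r\leq n$ precisely when the $r$-th letter of $w_j$ is $x$. Let it enable $d$ only at the view of thread 0 after $n$ rounds and $\mathit{ask}\,t_b\,\mathit{check}$. It enables nothing else.

Thread 0 can spell $\beta|n$ and the clause, so damage is reachable. A run reaching a decoy at that view would be a live run of some thread $j\geq1$. It would spell $w_j$, and before $\mathit{check}$ it would have the command that thread 0 has after $t_b$. This would give $X_j(w_j)=b$, contrary to the violation. So the attacker is covert, a contradiction.

(2) The standard supervisor enables no forbidden event where it is defined. Suppose that an attacker can fire $d$ at a target. If the target follows $\mathit{next}$ or $t_1$, then an enabled event $\ell_b$ leads to a decoy without changing the view.

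If the target follows $t_b\,\mathit{check}$, the run has spelled a $b$-clause of $\Phi(\beta|n)$. Choose a non-blank $w_j$ with $X_j(w_j)=b$. The live run of thread $j$ spelling $w_j$ has the same views as the run of thread 0, and it needs only attackable events that this run used at those views. So the attacker permits it, and it reaches a decoy.

In either case, $d$ can also fire at a decoy. The attacker is not covert. ∎

### 5.3 The Weak Goal

**Theorem 4.** *For arbitrary attack constraints and the weak goal, the existence of a solution is $\Sigma^1_1$-complete. This holds already for Problem 2 of [1].*

*Proof.* Suppose that a weak attacker permits a damaging string $s$. Keep its decisions at the views of the proper prefixes of $s$, and disable all attackable events elsewhere. The attacked language shrinks and still contains $s$, so the new attacker is weak. It has a finite description. Hence being a solution is an arithmetical property of $V$, which gives membership in $\Sigma^1_1$.

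For hardness, let $M$ ignore $\alpha$. Obtain $\Phi$ from $\Phi_M$ by adding the clauses $X_1(v)=0$ for all binary words $v$. Then all $\Phi(\beta|n)$ are satisfiable iff $M$ runs forever on $\beta$.

Extend $G_\Phi$ by an unobservable attackable event $\mathit{arm}$, defined between rounds of thread 0. Leave $E$ unchanged, so that the supervisor must prevent this event. After $\mathit{arm}$ there are two possibilities.

- An unobservable uncontrollable event causes damage and ends the run.
- The plant performs rounds $\mathit{next}\,\ell_0\,t^k$. In any of them, $\ell_1$ may occur in place of $\ell_0$. It is then followed by a new observable uncontrollable event $\mathit{alarm}$, which ends the run without damage.

Before $\mathit{alarm}$, these runs have the observations of thread 0. The event $\mathit{alarm}$ is always detected, and the attacker cannot block any event after $\mathit{arm}$.

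Suppose that $M$ runs forever on a recurrent $\beta$. Take a standard supervisor for $\beta$ and satisfying assignments. An attacker that lets $\mathit{arm}$ fire can be detected at the next 1 of $\beta$, so it is not covert. Every other attacker fails by Lemma 7(2).

Conversely, let $V$ be a solution. It admits no weak attacker on $G_\Phi$, so Lemma 7(1) applies. It must enable $\ell_1$ after infinitely many occurrences of $\mathit{next}$ in thread 0. Otherwise, enabling only $\mathit{arm}$, after the last such round, would be a weak attack.

Choose $\beta_r=1$ whenever $\ell_1$ is enabled after the $r$-th $\mathit{next}$, and $\beta_r=0$ otherwise. Then $\beta$ is recurrent, and every $\Phi(\beta|n)$ is satisfiable. So $M$ runs forever on $\beta$. The result follows from (F3). ∎

### 5.4 The Strong Goal

**Theorem 5.** *For arbitrary attack constraints and the strong goal, the existence of a solution is $\Sigma^1_2$-complete. This holds already with $K=\{\epsilon\}$ and $Q_m=Q$.*

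*Proof.* The problem has the form $\exists V\,\forall A$ followed by an arithmetical condition. So it belongs to $\Sigma^1_2$.

For hardness, let $M$ be as in the second part of (F3). We call $G_{\Phi_M}$ the *core*. We offer the attacker two ways to succeed: it can exhibit a weak attack on the core, or it can supply a recurrent $\alpha$ on which $M$ does not halt.

*Construction.* All new events except $\mathit{alarm}$ are unobservable. A new initial state has uncontrollable transitions to the core and to a *fork* state. The fork has two attackable events, $m_1$ and $m_2$.

The event $m_1$ leads to a *guided copy* of the core. In this copy, each original transition is preceded by its own attackable *selector* event. Firing $d$ from a copied target causes damage.

The event $m_2$ is followed by an uncontrollable choice between two threads.

- The *clock* performs $h_0$ and then rounds $\mathit{next}\,a_x\,t^k$, with $x\in\{0,1\}$. Immediately after $a_1$, it may instead take an uncontrollable event that causes damage and ends the run.
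- The *trap* copies the live runs of thread 1 on binary words. After $\mathit{ask}\,t$, its continuation is $\ell_1\,\mathit{alarm}$. As before, $\mathit{alarm}$ is observable and uncontrollable, and it causes no damage.

Finally, add an attackable event $\mathit{hit}$ that causes damage and ends the run. Define it at every state of the core except $\bot$, and at every state of the trap before $\mathit{alarm}$. It is not defined at the fork, in the guided copy, or in the clock.

The language $E$ permits the two initial transitions and the previously permitted strings of the core. Thus the unattacked observations are those of the core.

*Suppose that $M$ halts on $(\beta,\alpha)$ for every recurrent $\alpha$.* Take a standard supervisor for $\beta$ and satisfying assignments, and assume that $A$ is a strong attacker. The string reaching the fork must have a damaging extension.

If $m_2$ is disabled, this extension lies in the guided copy. Erasing its selectors gives a damaging run of the core that $A$ permits. Then $A$ induces a weak attacker on the core, contrary to Lemma 7(2).

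If $m_2$ is enabled, the clock is reachable. Every permitted string of the clock has a damaging extension, and after $a_1$ the clock can always continue with $t$. Applying these two facts repeatedly gives an infinite permitted clock run that spells a recurrent $\alpha$.

For some $n$, the machine halts on $(\beta,\alpha)$ in fewer than $n$ steps. Hence $X_1(\alpha|n)=1$. The trap run spelling $\alpha|n$ has the same views as the clock run, so $A$ permits it. Its extension by $\mathit{ask}\,t\,\ell_1\,\mathit{alarm}$ cannot be blocked and is detected without damage. This contradicts covertness. So the standard supervisor is a solution.

*Suppose instead that for every $\beta$ there is a recurrent $\alpha$ on which $M$ runs forever.* Let $V$ be any supervisor respecting $E$. We construct a strong attacker.

If $V$ admits a weak attacker on the core, choose a damaging string $s$ that this attacker permits. Extend the attacker by enabling $m_1$ initially and $\mathit{hit}$ always. At each view along $s$, enable exactly the selectors of the transitions that $s$ takes at that view. The core has no unobservable cycle, so the guided copy can only follow $s$ to damage. Every undamaged run of the core can fire $\mathit{hit}$. No new detection without damage is possible, so this attacker is strong.

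Otherwise, Lemma 7(1) provides a sequence $\beta$ such that the assignments of $V$ satisfy every $\Phi_M(\beta|n)$. Choose a recurrent $\alpha$ such that $M$ runs forever on $(\beta,\alpha)$. Let the attacker enable $m_2$ initially, $\mathit{hit}$ always, and $a_{\alpha_r}$ after the $r$-th $\mathit{next}$. It enables nothing else.

Thread 0 can perform every round, so the observations of the clock are never detected. The trap spells only prefixes of $\alpha$. Since $X_1(\alpha|n)=0$ for all $n$, it never reaches $\mathit{alarm}$. The core never fires $d$. Thus the attacker is covert.

Every undamaged run of the core or the trap can fire $\mathit{hit}$. The clock can always continue to the next 1 of $\alpha$ and cause damage there. The remaining reachable states lead into these parts. Hence the attacker is strong.

A solution therefore exists iff some $\beta$ makes $M$ halt for every recurrent $\alpha$. The result follows from (F3). ∎

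## 6 Discussions and Conclusions

We have classified resilient supervisor synthesis in the model of [1] according to the normality of the attacker, its goal, and the presence of a nonblocking requirement. The classification also shows what a search through supervisors of increasing size, as in [3, 4], can achieve in this model.

For normal attackers, such a search finds a solution whenever one exists, by Theorem 2. In the cases of Theorem 3, no computable function of the instance bounds the size of a smallest solution, since such a bound would decide the problem. There is therefore no general rule for abandoning the search.

For arbitrary attackers, the search is incomplete even if it ranges over all computer programs. By the proof of Theorem 4, the existence of a computable solution for the weak goal is arithmetical. The existence of an arbitrary solution is $\Sigma^1_1$-complete, and hence not arithmetical. So some instances of Problem 2 have solutions but no computable solution.

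Our reductions use deterministic supervisors whose commands are eavesdropped after every observation. They do not address randomized supervisors or encrypted commands. We have also not determined the exact complexity when every attackable event is observable to the supervisor but not necessarily to the attacker, although the lower bounds of Theorem 3 apply to that case.
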